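# Intrinsic Grassmann Averages and Principal Subspaces: No Support Condition, No Spurious Minima, and Exact Online Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The intrinsic Grassmann average (IGA) is the Fréchet mean of the subspaces spanned by $K$-tuples of observations. Chakraborty, Hauberg and Vemuri asserted that it equals the principal subspace of Gaussian data, provided these subspaces lie in a small geodesic ball. Nondegenerate Gaussian distributions never satisfy this condition. We prove the identity without it, for every $K$ and every centered elliptical distribution. We also determine all critical points of the Fréchet function and its Hessian at each of them, and show that every local minimum is global. The recursive estimator then converges almost surely to a principal subspace from any starting point. Given an eigengap, its error has exact order $n^{-\min(h,1/2)}$ for an explicit $h$, with a logarithmic factor when $h=1/2$. The identity extends to Hilbert spaces, with a dimension-free finite-sample bound, and to robust losses that are sums of increasing functions of the principal angles.

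# 1 Introduction

The principal subspace has several classical descriptions: it fits the data best in the least squares sense, and it retains the most variance. Hauberg et al. [2] added a geometric description of the first component, as an average of the lines through the observations. Chakraborty, Hauberg and Vemuri [1] proposed to obtain $K$ components at once. They split the data into blocks of $K$ vectors and average the spans of the blocks under the geodesic distance of the Grassmannian. Their main result [1, Theorem 3] states that this average is the principal subspace when the data are Gaussian.

That result has two gaps. It assumes that the spans lie in a regular geodesic ball, whereas their distribution has a positive density on the whole Grassmannian. Also, its proof replaces the sum of squared principal angles by minus the sum of their squared cosines, which in general changes the minimizer.

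In this paper we work with the geodesic distance itself and make no assumption on the support. The population IGA is exactly the principal subspace, and the Fréchet function has no other local minima (Theorem 1). The recursive estimator of [1] converges globally, at a rate that we determine exactly (Theorem 2). In any separable Hilbert space, the excess Fréchet risk controls the excess reconstruction error (Theorem 3). Finally, the principal subspace makes every principal angle to a random block stochastically smallest (Theorem 4).

## 1.1 Related Work

*Extrinsic averages* are well understood. The expected projector onto a Gaussian block commutes with the covariance, by a sign-change argument. This argument is used in distributed PCA [3]. For $K=1$, the ordering of the eigenvalues of the expected projector is known from the study of spatial signs [4]. We use both ideas in Lemma 4. Eftekhari et al. [5] bound the bias of the intrinsic average for noiseless data with missing entries.

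*Fréchet means in a ball* are unique when the radius is small relative to the curvature and the injectivity radius [6]. Recursive estimators are analyzed under such restrictions in [7, 8], and for larger CAT$(\kappa)$ domains in [9].

*Fréchet means with full support* satisfy a central limit theorem due to Hotz et al. [10]. Banerjee et al. [11] recently verified its geometric hypotheses on Grassmannians. They assume that the mean is unique and that the Hessian is positive definite, and they show that the second assumption does not follow from the first. We prove both for Gaussian blocks with an eigengap.

*The span of a Gaussian block* has the matrix angular central Gaussian distribution [12]. Wang and Townsend [13] compute the law of its largest angle to the principal subspace. Our question requires comparing all the angles across all candidate subspaces.

*Stochastic approximation* supplies the outline of Sec. 2.4. Riemannian stochastic gradient descent is studied in [14], convergence to a single point through a gradient inequality in [15], and avoidance of saddles in [16, 17]. The three regimes for steps of order $1/n$ are classical [18]. Our Lemma 5 treats saddle avoidance and the lower bound on the rate together. It compares two runs of the algorithm, an idea used in a different form by Jin et al. [19].

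*Motivation:* These general tools identify the limit of an algorithm only once the critical points of the Fréchet function are known. Convexity cannot locate them, since the data reach the cut locus of every point. We instead write the Riemannian logarithm as an integral of resolvents, which reduces the problem to a one-dimensional Gaussian inequality. To our knowledge, even the location of the global minimum had not been established for $2\le K\le D-2$.

# 2 Online Linear Subspace Learning

We first recall the geometry and define the average. We then identify its critical points and analyze the recursive estimator.

## 2.1 Geometry of the Grassmannian

Let $1\le K<D$, and let $\mathsf{Gr}(K,D)$ be the manifold of $K$-dimensional subspaces of $\mathbf R^D$. The following facts are standard [20]. The geodesic distance satisfies $d^2=\sum_k\theta_k^2$, where $0\le\theta_1\le\dots\le\theta_K\le\pi/2$ are the principal angles.

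A *frame* at $\mathcal M$ is an orthogonal matrix $Q=[M,M_\perp]$ with $\mathsf{Col}(M)=\mathcal M$. It identifies tangent vectors at $\mathcal M$ with $(D-K)\times K$ matrices under the Frobenius inner product. The cut locus of $\mathcal M$ is a null set, and every $\mathcal X$ outside it has the form $\mathsf{Col}(M+M_\perp T)$. The logarithm $\mathrm{Log}_{\mathcal M}\mathcal X$ is obtained by applying $\arctan$ to the singular values of $T$. Since $\arctan t=\int_0^1 t(1+s^2t^2)^{-1}ds$,

$$\mathrm{Log}_{\mathcal M}\mathcal X=\int_0^1T\,(I+s^2T^\top T)^{-1}\,ds.\tag{1}$$

The nuclear norm of the integrand has integral at most $K\pi/2$, so expectations may be taken inside the integral.

## 2.2 The Intrinsic Grassmann Average

Throughout Sec. 2, $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_D>0$. A *principal subspace* is the span of orthonormal eigenvectors for $\lambda_1,\dots,\lambda_K$. It is unique if and only if $\lambda_K>\lambda_{K+1}$.

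Let $G$ have $K$ independent $\mathcal N(0,\Sigma)$ columns and put $\mathcal X=\mathsf{Col}(G)$. Let $\mathcal X_1,\mathcal X_2,\dots$ be independent copies of $\mathcal X$. Multiplying the columns by nonzero random scalars does not change their span. Hence all our results hold for centered elliptical data with scatter $\Sigma$ and no atom at zero, without moment assumptions.

Define

$$F(\mathcal M)=\tfrac12E\,d^2(\mathcal M,\mathcal X),\qquad F_n(\mathcal M)=\frac1{2n}\sum_{m=1}^nd^2(\mathcal M,\mathcal X_m).$$

Their minimizers are the *population IGA* and the *sample IGA*. With respect to the invariant probability measure, $\mathcal X$ has the density [12]

$$f_\Sigma(\mathcal X)=\det(\Sigma)^{-K/2}\det(X^\top\Sigma^{-1}X)^{-D/2},\tag{2}$$

where $X$ is any orthonormal basis of $\mathcal X$.

**Lemma 1.** *$F$ is smooth, and $\operatorname{grad}F(\mathcal M)=-E\,\mathrm{Log}_{\mathcal M}\mathcal X$.*

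*Proof.* Fix $\mathcal M_0$. By invariance, $F(Q\mathcal M_0)=\frac12\int d^2(\mathcal M_0,\mathcal Y)f_\Sigma(Q\mathcal Y)\,d\mathcal Y$. This is smooth in the orthogonal matrix $Q$, so $F$ is smooth. The functions $\frac12d^2(\cdot,\mathcal X)$ are uniformly Lipschitz. At a given $\mathcal M$ they are almost surely differentiable, with gradient $-\mathrm{Log}_{\mathcal M}\mathcal X$. Dominated convergence gives the formula. ∎

## 2.3 Principal Subspaces as Grassmann Averages

We begin with the Gaussian inequality.

**Lemma 2.** *Let $t\sim\mathcal N(b,W)$ in $\mathbf R^K$, with $W$ positive definite and $b\ne0$. For every positive definite $R$,*

$$E\,\frac{b^\top Rt}{1+t^\top Rt}>0.$$

*Proof.* Replace $t,b$ by $OR^{1/2}t,\ OR^{1/2}b$ for a suitable orthogonal $O$. We may then assume that $R=I$ and that $W$ is diagonal. The expectation becomes $\sum_lE[b_lt_l/(1+|t|^2)]$, and the coordinates of $t$ are independent.

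Suppose $b_l\neq0$, and condition on the other coordinates. The $l$-th integrand is odd in $t_l$ and positive when $b_lt_l>0$. When $b_ly>0$, the density of $t_l$ is strictly larger at $y$ than at $-y$. So the $l$-th term is positive. The terms with $b_l=0$ vanish. ∎

In a frame $Q$ at $\mathcal M$, let $\Sigma_{11},\Sigma_{12},\Sigma_{21},\Sigma_{22}$ be the blocks of $Q^\top\Sigma Q$, and put $B=\Sigma_{21}\Sigma_{11}^{-1}$. This is the gradient of $\frac12\log\det(M^\top\Sigma M)$. It vanishes exactly when $\mathcal M$ is invariant under $\Sigma$.

**Lemma 3.** *(A descent direction) If $B\ne0$, then $\langle\operatorname{grad}F(\mathcal M),B\rangle<0$.*

*Proof.* Choose $M_\perp$ so that the positive definite matrix $C=\Sigma_{22}-\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12}$ is diagonal. Put $G_1=M^\top G$. By Gaussian regression, $M_\perp^\top G=BG_1+C^{1/2}Z$, where $Z$ has independent standard normal entries and is independent of $G_1$. Therefore

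$$T=B+C^{1/2}ZG_1^{-1}.$$

Write $t_j^\top$ and $b_j^\top$ for the rows of $T$ and $B$. Given $G_1$, the $t_j$ are independent with laws $\mathcal N(b_j,C_{jj}(G_1G_1^\top)^{-1})$.

Fix $s\in(0,1]$ and put $R_j=(I+s^2\sum_{l\ne j}t_lt_l^\top)^{-1}$. The Sherman–Morrison formula gives

$$\big\langle T(I+s^2T^\top T)^{-1},B\big\rangle=\sum_j\frac{b_j^\top R_jt_j}{1+s^2t_j^\top R_jt_j}.$$

The $j$-th term is at most $|b_j|/(2s)$ in absolute value. Condition on $G_1$ and on the other rows, and apply Lemma 2 with $R=s^2R_j$. The $j$-th term has positive expectation whenever $b_j\ne0$. Now integrate over $s$, using (1) and Lemma 1. ∎

The Hessian will be expressed through the expected projector. For positive definite $S$, let $\Pi(S)$ be the expected orthogonal projector onto the span of $K$ independent $\mathcal N(0,S)$ vectors. For $x\in(0,\infty)^D$, put $p_l(x)=\Pi(\operatorname{diag}x)_{ll}$.

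**Lemma 4.** *$\Pi$ is smooth and $\Pi(S)$ commutes with $S$. If $x_i>x_j$, then $p_i(x)>p_j(x)$.*

*Proof.* Smoothness follows from (2). For orthogonal $O$ we have $\Pi(OSO^\top)=O\Pi(S)O^\top$. Taking $O$ to change the sign of one eigenvector shows that $\Pi(S)$ is diagonal in any orthonormal eigenbasis of $S$.

Let $z_1,\dots,z_D$ be independent standard normal vectors in $\mathbf R^K$. By Sherman–Morrison,

$$p_i(x)=E\,\frac{x_i\alpha_i}{1+x_i\alpha_i},\qquad\alpha_i=z_i^\top\Big(\sum_{l\ne i}x_lz_lz_l^\top\Big)^{-1}z_i.$$

So $p_i$ is strictly increasing in $x_i$ and nonincreasing in $x_j$. Exchanging $x_i$ and $x_j$ in $p_i(x)$ gives $p_j(x)$, which proves the last claim. ∎

**Theorem 1.** *(IGA and PCA) Let $\Sigma$ be positive definite and $1\le K<D$.*

*(a) The critical points of $F$ are exactly the $\Sigma$-invariant subspaces in $\mathsf{Gr}(K,D)$.*

*(b) Let $u_1,\dots,u_D$ be orthonormal with $\Sigma u_l=\lambda_lu_l$, and let $\mathcal M=\operatorname{span}\{u_i:i\in I\}$ with $|I|=K$. In this frame the tangent coordinates are indexed by $i\in I$, $j\notin I$. The Hessian of $F$ at $\mathcal M$ is diagonal, with entries*

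$$h_{ij}=(\lambda_i-\lambda_j)\int_0^1\frac{p_i(x^s)-p_j(x^s)}{\lambda_i-s^2\lambda_j}\,ds,\qquad x^s_l=\begin{cases}\lambda_l,&l\in I,\\ s^2\lambda_l,&l\notin I.\end{cases}\tag{3}$$

*The integral is finite and strictly positive.*

*(c) The local minimizers of $F$, its global minimizers, and the principal subspaces are the same. At every other critical point the Hessian has a negative eigenvalue. The population IGA is unique if and only if $\lambda_K>\lambda_{K+1}$, and the Hessian there is then positive definite.*

*(d) The critical set is a finite disjoint union of compact submanifolds. On each of them $F$ is constant, and the tangent spaces are the kernels of the Hessian.*

*Proof.* (a) By Lemma 3, every critical point is invariant. Conversely, every invariant subspace has the form in (b). The maps $u_l\mapsto\epsilon_lu_l$ with $\epsilon_l=\pm1$ are isometries that preserve $F$ and fix $\mathcal M$. They multiply the tangent coordinate indexed by $(i,j)$ by $\epsilon_i\epsilon_j$. These characters are nontrivial and pairwise distinct. Hence the gradient vanishes and the Hessian is diagonal. For the same reason, the covariance of $\mathrm{Log}_{\mathcal M}\mathcal X$ is diagonal.

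(b) Let $D_s=\operatorname{diag}(I_K,sI_{D-K})$. The lower left block of the projector onto the column span of $\binom{I}{sT}$ is $sT(I+s^2T^\top T)^{-1}$. This span equals $\mathsf{Col}(D_sQ^\top G)$. By (1), in any frame $Q$,

$$-\operatorname{grad}F=\int_0^1s^{-1}\big[\Pi(D_sQ^\top\Sigma QD_s)\big]_{\text{lower left}}\,ds.\tag{4}$$

Let $Q_\varepsilon$ be the frame in which $u_i,u_j$ are replaced by $\cos\varepsilon\,u_i+\sin\varepsilon\,u_j$ and $-\sin\varepsilon\,u_i+\cos\varepsilon\,u_j$. We keep the labels of the basis vectors. The corresponding subspaces $\mathcal M_\varepsilon$ form the unit speed geodesic in the direction $(i,j)$.

The matrix $S=D_sQ_\varepsilon^\top\Sigma Q_\varepsilon D_s$ is diagonal apart from

$$S_{ij}=S_{ji}=-s(\lambda_i-\lambda_j)\sin\varepsilon\cos\varepsilon.$$

Write $\Pi=\Pi(S)$. The $(j,i)$ entry of $\Pi S=S\Pi$ reads $\Pi_{ji}(S_{ii}-S_{jj})=S_{ji}(\Pi_{ii}-\Pi_{jj})$. For each $\varepsilon$, we have $S_{ii}=S_{jj}$ for at most one $s$. So (4) gives

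$$\frac{d}{d\varepsilon}F(\mathcal M_\varepsilon)=-\int_0^1\frac{\Pi_{ji}}{s}\,ds=\int_0^1(\lambda_i-\lambda_j)\sin\varepsilon\cos\varepsilon\,\frac{\Pi_{ii}-\Pi_{jj}}{S_{ii}-S_{jj}}\,ds.$$

The last quotient is bounded uniformly in $s$ and $\varepsilon$. Indeed, if $s^2\le\lambda_D/(2\lambda_1)$, then $S_{ii}-S_{jj}\ge\lambda_D/2$, while $|\Pi_{ii}-\Pi_{jj}|\le1$. For the remaining $s$, let $S'$ be $S$ with $S_{ii}$ and $S_{jj}$ exchanged. Then $\Pi(S)_{jj}=\Pi(S')_{ii}$, and $S,S'$ lie in a fixed compact set of positive definite matrices, on which $\Pi$ is Lipschitz.

Divide by $\varepsilon$ and let $\varepsilon\to0$. Dominated convergence gives (3) with a bounded integrand. By Lemma 4 the integrand is positive for all but at most one $s$.

(c) An invariant subspace that is not principal has $\lambda_i<\lambda_j$ for some $i\in I$, $j\notin I$, and then $h_{ij}<0$. So every local minimizer is principal. A global minimizer exists by compactness. Any two principal subspaces are related by an orthogonal map commuting with $\Sigma$, so they have the same value of $F$. The remaining claims follow from (3).

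(d) Consider the compact group of orthogonal maps commuting with $\Sigma$. It preserves $F$. The orbit of an invariant subspace is determined by the dimensions of its intersections with the eigenspaces, so there are finitely many critical orbits. The tangent space of an orbit is spanned by the directions $(i,j)$ with $\lambda_i=\lambda_j$. By (3), this is the kernel of the Hessian. ∎

When $\lambda_K>\lambda_{K+1}$, write $\mathcal U$ for the principal subspace. From now on $h_{ij}$, for $i\le K<j$, denotes (3) at $\mathcal U$. Let $v_{ij}>0$ be the variance of the corresponding coordinate of $\mathrm{Log}_{\mathcal U}\mathcal X$, and put

$$h=\min_{i\le K<j}h_{ij}>0.$$

*Remark.* Theorem 2.1 of [11] applies to a law with a continuous density, a unique mean $\mathcal U$, and a positive definite Hessian $H$ of $F$ at $\mathcal U$. It states that a measurable sample mean $\widehat{\mathcal M}_n$ satisfies $\sqrt n\,\mathrm{Log}_{\mathcal U}\widehat{\mathcal M}_n\Rightarrow\mathcal N(0,H^{-1}VH^{-1})$, where $V=\operatorname{Cov}(\mathrm{Log}_{\mathcal U}\mathcal X)$. Theorem 1 verifies these hypotheses. The limit for the sample IGA thus has independent coordinates with variances $v_{ij}/h_{ij}^2$.

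## 2.4 Convergence of the Recursive Estimator

Fix $c>0$ and put $a_n=1/(n+1)$. Starting from any $\mathcal M_1$ independent of $\mathcal X_2,\mathcal X_3,\dots$, define

$$\mathcal M_{n+1}=\mathrm{Exp}_{\mathcal M_n}\big(c\,a_n\,\mathrm{Log}_{\mathcal M_n}\mathcal X_{n+1}\big).\tag{5}$$

The parameter-free algorithm RIGA of [1] is the case $c=1$, $\mathcal M_1=\mathcal X_1$. Let $\mathcal F_n$ be the natural filtration and $g_n=\operatorname{grad}F(\mathcal M_n)$. For a smooth vector-valued function $\phi$, Taylor's formula and Lemma 1 give

$$\phi(\mathcal M_{n+1})=\phi(\mathcal M_n)-c\,a_n\,d\phi[g_n]+a_n\xi_{n+1}+O(a_n^2).\tag{6}$$

Here $\xi_{n+1}=c\,d\phi[\mathrm{Log}_{\mathcal M_n}\mathcal X_{n+1}+g_n]$ is a bounded martingale difference, and the implied constant is deterministic.

Given a critical point $\mathcal M_*$, choose a smooth $\phi$ equal to $\mathrm{Log}_{\mathcal M_*}$ near $\mathcal M_*$, and put $z_n=\phi(\mathcal M_n)$. While $\mathcal M_n$ is near $\mathcal M_*$, (6) reads

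$$z_{n+1}=z_n+a_n\big(b(z_n)+\xi_{n+1}\big)+O(a_n^2).\tag{7}$$

The drift $b$ is smooth, with $b(0)=0$ and $Db(0)=-H$, where now $H=c\operatorname{Hess}F(\mathcal M_*)$. The conditional covariance of $\xi_{n+1}$ is a function $\Gamma(z_n)$, which is continuous by dominated convergence. The matrix $\Gamma(0)=c^2\operatorname{Cov}(\mathrm{Log}_{\mathcal M_*}\mathcal X)$ is positive definite, because $\mathrm{Log}_{\mathcal M_*}\mathcal X$ has a density.

**Lemma 5.** *Let $\beta<1/2$ exceed the smallest eigenvalue of $H$, and suppose $\beta$ is not an eigenvalue. Then for some $\varepsilon>0$,*

$$P\big(d(\mathcal M_n,\mathcal M_*)<\varepsilon\text{ for all large }n,\ \text{ and }\ n^\beta z_n\to0\big)=0.$$

*Proof.* Let $P_-\neq0$ and $P_+$ be the spectral projectors of $H$ for the eigenvalues below and above $\beta$. Put $J=P_--\nu P_+$, with $\nu>0$ so small that $\operatorname{tr}(J\Gamma(0))>0$. The matrix $J(\beta I-H)$ is positive definite. The constants $C$ and $c_1,c_2,c_3$ below are positive and do not depend on $n$, $k$ or the starting point.

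Start two independent copies of (5) at time $n$, from the same point of the $\varepsilon$-ball. Let $\tau$ be the first time either copy is outside the ball. Put $y_k=z_k-z_k'$ and $\zeta_k=\xi_k-\xi_k'$. For $n\le k<\tau$, (7) gives

$$y_{k+1}=y_k+a_k\big(-Hy_k+O(\varepsilon|y_k|)+\zeta_{k+1}\big)+O(a_k^2).$$

Define $Y_k=k^{2\beta}y_k^\top Jy_k$ and $w_k=k^{2\beta}(a_k|y_k|^2+a_k^2)$. We expand, using $|y_k|\le2\varepsilon$ and $(1+1/k)^{2\beta}=1+2\beta a_k+O(a_k^2)$:

$$E[Y_{k+1}-Y_k\mid\mathcal F_k]=k^{2\beta}\Big(2a_k\,y_k^\top J(\beta I-H)y_k+a_k^2\operatorname{tr}J\big(\Gamma(z_k)+\Gamma(z_k')\big)\Big)+O\big((\varepsilon+a_k)w_k\big).$$

Here $\mathcal F_k$ includes both copies, and the implied constant does not depend on $\varepsilon$. For small $\varepsilon$ and large $n$, the right side is at least $c_1w_k$.

We also have $|Y_{k+1}-Y_k|\le Ck^{2\beta}(a_k|y_k|+a_k^2)$. Since $k^{2\beta}a_k\le n^{2\beta-1}$, enlarging $C$ gives

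$$|Y_{k+1}-Y_k|\le Cn^{2\beta-1},\qquad|Y_{k+1}-Y_k|^2\le Cn^{2\beta-1}w_k.$$

Put $\vartheta=c_2n^{1-2\beta}$, with $c_2C\le\min(1,c_1/2)$. The inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$ yields

$$E\big[e^{-\vartheta(Y_{k+1}-Y_k)}\mid\mathcal F_k\big]\le1-\tfrac12c_1\vartheta w_k\le\exp\big(-\tfrac12c_1\vartheta k^{2\beta}a_k^2\big).$$

Hence

$$N_k=\exp\Big(-\vartheta Y_{k\wedge\tau}+\tfrac12c_1\vartheta\sum_{n\le l<k\wedge\tau}l^{2\beta}a_l^2\Big)$$

is a nonnegative supermartingale with $N_n=1$. Moreover, $\frac12c_1\vartheta\sum_{l\ge n}l^{2\beta}a_l^2\ge c_3$.

Let $q$ be the probability that one copy stays in the ball forever and satisfies $k^\beta z_k\to0$. If both copies do so, then $Y_k\to0$ and $\lim N_k\ge e^{c_3}$. Fatou's lemma gives $q^2\le e^{-c_3}$.

Let $A_m$ be the event that the original process stays in the ball from time $m$ on and satisfies $k^\beta z_k\to0$. By the Markov property, $P(A_m\mid\mathcal F_n)\le e^{-c_3/2}<1$ for all large $n$. Lévy's zero–one law gives $P(A_m)=0$. Take the union over $m$. ∎

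**Theorem 2.** *(Global convergence and exact rate) For every positive definite $\Sigma$, the sequence (5) converges almost surely to a principal subspace. Suppose also that $\lambda_K>\lambda_{K+1}$, and let $z_n$ be as above with $\mathcal M_*=\mathcal U$, so that $|z_n|=d(\mathcal M_n,\mathcal U)$ for large $n$.*

*(a) If $ch>1/2$, then $\sqrt n\,z_n$ converges in law to a centered Gaussian with independent coordinates of variances $c^2v_{ij}/(2ch_{ij}-1)$.*

*(b) If $ch=1/2$, the same holds for $\sqrt{n/\log n}\,z_n$, with variance $c^2v_{ij}$ when $h_{ij}=h$ and variance zero otherwise.*

*(c) If $ch<1/2$, then $n^{ch}z_n$ converges almost surely to a finite limit that is almost surely nonzero.*

*Proof.* We use two elementary facts.

(i) Let $\xi_k$ be bounded martingale differences, let $w_k=O(k^{\alpha-1})$ be deterministic, and let $\beta<1/2$. Then $\sum k^{\beta-\alpha}w_k\xi_{k+1}$ converges almost surely, being bounded in $L^2$. If $\alpha\le\beta$, Abel summation gives $\sum_{k\ge n}w_k\xi_{k+1}=o(n^{\alpha-\beta})$. If $\alpha>\beta$, Kronecker's lemma gives $\sum_{k<n}w_k\xi_{k+1}=o(n^{\alpha-\beta})$.

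(ii) Suppose $0\le x_{n+1}\le(1-\mu a_n)x_n+O(n^{-1-\alpha})$ for large $n$, where $0<\alpha<\mu$. Then $x_n=O(n^{-\alpha})$, by induction.

*Step 1: convergence to a critical point.* Apply (6) to $\phi=F$ and use (i). Since $F$ is bounded, $R_n=\sum_{k\ge n}ca_k|g_k|^2$ is finite, $F(\mathcal M_n)$ has a limit $F_\infty$, and

$$F(\mathcal M_n)-F_\infty=R_n+o(n^{-1/4}).$$

As $\sum a_k=\infty$, we have $\liminf|g_n|=0$. So $F_\infty$ is one of the finitely many critical values.

By Theorem 1(d), at a small distance $r$ from a critical submanifold, $F$ differs from its value there by $O(r^2)$, and $|\operatorname{grad}F|$ is at least a positive constant times $r$. By compactness, $|F-F_\infty|\le C|\operatorname{grad}F|^2$ wherever $F$ is close enough to $F_\infty$. Hence $R_n\le C|g_n|^2+n^{-1/4}$ for large $n$, and

$$R_{n+1}=R_n-ca_n|g_n|^2\le(1-ca_n/C)R_n+O(n^{-5/4}).$$

By (ii), $R_n=O(n^{-\alpha})$ for some $\alpha>0$. Cauchy–Schwarz gives $\sum_{2^m\le k<2^{m+1}}a_k|g_k|=O(R_{2^m}^{1/2})$, so $\sum a_k|g_k|<\infty$.

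Now apply (6) with $\phi(\mathcal M)$ equal to the projector onto $\mathcal M$. All three series of increments converge, so $\mathcal M_n$ converges. The limit is critical because $\liminf|g_n|=0$.

*Step 2: the limit is principal.* At a critical point that is not principal, $H$ has a negative eigenvalue. Lemma 5 then applies with some $\beta<0$, for which the condition $n^\beta z_n\to0$ is automatic. These critical points form a compact set, so finitely many of the resulting open balls cover it. Almost surely the limit lies in none of them.

*Step 3: a first bound.* Assume the eigengap. The matrix $H$ is diagonal with smallest entry $\mu=ch$, and $z_n\to0$. Write (7) as

$$z_{n+1}=(I-a_nH)z_n+a_n(\xi_{n+1}+r_n),\qquad r_n=O(|z_n|^2+a_n).$$

Choose $\alpha$ with $\alpha<\min(\mu,1/2)<2\alpha$. By (i), $t_n=\sum_{k\ge n}a_k\xi_{k+1}=o(n^{-\alpha})$. The vector $\tilde z_n=z_n+t_n$ satisfies $\tilde z_{n+1}=(I-a_nH)\tilde z_n+a_n(Ht_n+r_n)$. Therefore

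$$|\tilde z_{n+1}|\le\big(1-(\mu-o(1))a_n\big)|\tilde z_n|+O(n^{-1-\alpha}).$$

By (ii), $z_n=O(n^{-\alpha})$, and so $r_n=O(n^{-2\alpha})$, almost surely.

*Step 4: the three regimes.* Consider a coordinate $l=(i,j)$ and put $\mu_l=ch_{ij}$. For a large fixed $n_0$, the product $\Phi_n=\prod_{n_0\le k<n}(1-a_k\mu_l)$ is asymptotic to a positive multiple of $n^{-\mu_l}$. Solving the recursion,

$$z_n^l=\Phi_n\Big(z_{n_0}^l+\sum_{n_0\le k<n}\frac{a_k\xi^l_{k+1}}{\Phi_{k+1}}+\sum_{n_0\le k<n}\frac{a_kr^l_k}{\Phi_{k+1}}\Big).\tag{8}$$

The first and third terms contribute $O(n^{-\mu_l}+n^{-2\alpha}\log n)$ to $z_n^l$. This is negligible in (a) and (b).

For the second term, the conditional covariances of $\xi_{k+1}$ tend almost surely to $\operatorname{diag}(c^2v_{ij})$. The sum $\Phi_n^2\sum_{n_0\le k<n}a_k^2/\Phi_{k+1}^2$ is asymptotic to $1/((2\mu_l-1)n)$ if $\mu_l>1/2$, and to $(\log n)/n$ if $\mu_l=1/2$. After normalization the individual increments tend to zero uniformly. The martingale central limit theorem gives (a) and (b).

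In case (c), choose $\beta>\mu$ smaller than $1/2$, than $2\alpha$, and than every $\mu_l\neq\mu$. If $\mu_l>\mu$, then (i) gives $z_n^l=o(n^{-\beta})$. If $\mu_l=\mu$, both series in (8) converge, with tails $o(n^{\mu-\beta})$. Hence $n^\mu z_n$ converges almost surely. On the event that its limit is zero, we have $z_n=o(n^{-\beta})$. That event is null by Lemma 5. ∎

For Gaussian data, RIGA therefore approaches the principal subspace at a polynomial rate. The linear (geometric) rate suggested by combining Theorems 2 and 3 of [1] does not occur.

# 3 A Kernel Extension

Let $\mathcal H$ be a separable Hilbert space of finite or infinite dimension, for example a reproducing kernel Hilbert space. Let $\Sigma$ be a positive semidefinite trace-class operator with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros. As before, the observations are $\mathcal N(0,\Sigma)$ vectors up to nonzero scalar factors. In the kernel setting this is an assumption on the feature vectors.

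We assume $\lambda_{K+1}>0$, since a covariance of rank $K$ makes every block span the principal subspace. Fix a principal subspace $\mathcal U$. For a $K$-dimensional subspace $\mathcal M$ with projector $P$, let $\sigma_1(\mathcal M)\ge\dots\ge\sigma_K(\mathcal M)$ be the eigenvalues of $P\Sigma P$ on $\mathcal M$. By Courant–Fischer, $\sigma_i(\mathcal M)\le\lambda_i$. The *excess reconstruction error*

$$\mathcal E(\mathcal M)=\sum_{i\le K}\big(\lambda_i-\sigma_i(\mathcal M)\big)$$

vanishes exactly at principal subspaces, by Ky Fan's principle.

Let $z_1,z_2,\dots$ now be independent standard normal vectors in $\mathbf R^K$, and let $Z$ have rows $z_1^\top,\dots,z_K^\top$. For $\sigma\in(0,\infty)^K$, put

$$W=\sum_{j>K}\lambda_jz_jz_j^\top,\qquad V=Z^{-\top}WZ^{-1},\qquad Y(\sigma)=(\operatorname{diag}\sigma)^{-1/2}\,V\,(\operatorname{diag}\sigma)^{-1/2}.$$

Define angles $\theta_1(\sigma)\le\dots\le\theta_K(\sigma)$ in $[0,\pi/2)$ by letting $\tan^2\theta_k(\sigma)$ be the eigenvalues of $Y(\sigma)$. For $\lambda=(\lambda_1,\dots,\lambda_K)$, the matrix $Y(\lambda)$ has the law of $T^*T$ in an eigenframe at $\mathcal U$. So the $\theta_k(\lambda)$ are distributed as the angles between $\mathcal U$ and $\mathcal X$. Since $\lambda_{K+1}>0$, every $V_{ii}$ is almost surely positive.

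**Lemma 6.** *Let $\sigma\in(0,\infty)^K$ satisfy $\sigma_i\ge\sigma_i(\mathcal M)$ for all $i$. Then, for every $k$ and $\varphi\in(0,\pi/2)$,*

$$P\big(\theta_k(\mathcal M,\mathcal X)<\varphi\big)\le P\big(\theta_k(\sigma)<\varphi\big).$$

*Proof.* Put $t=\tan^2\varphi$ and $A=tP-(I-P)$. The compression of $A$ to $\mathcal X$ has eigenvalues $t\cos^2\theta_k-\sin^2\theta_k$. By Sylvester's law of inertia, $\theta_k(\mathcal M,\mathcal X)<\varphi$ if and only if $G^*AG$ has at least $k$ positive eigenvalues.

Let $(e_l)$ be an orthonormal eigenbasis of the trace-class operator $J=\Sigma^{1/2}A\Sigma^{1/2}$, with eigenvalues $\mu_l$. The block $G$ has the law of $\sum_l\Sigma^{1/2}e_lz_l^\top$. Hence $G^*AG$ has the law of $\sum_l\mu_lz_lz_l^\top$.

Since $J\preceq t\,\Sigma^{1/2}P\Sigma^{1/2}$, at most $K$ of the $\mu_l$ are positive, and the $i$-th largest of these is at most $t\sigma_i$. Next,

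$$-J=\Sigma-(1+t)\Sigma^{1/2}P\Sigma^{1/2}.$$

Suppose $\lambda_{K+j}>0$. The span of the first $K+j$ eigenvectors of $\Sigma$ contains a $j$-dimensional subspace annihilated by $P\Sigma^{1/2}$. So the $j$-th largest eigenvalue of $-J$ is at least $\lambda_{K+j}$.

After adding zero terms and relabeling the $z_l$, the matrix $G^*AG$ therefore has the law of a matrix bounded above, in the semidefinite order, by

$$t\sum_{i\le K}\sigma_iz_iz_i^\top-W=t\,Z^\top(\operatorname{diag}\sigma)Z-W.$$

This bound is congruent to $tI-Y(\sigma)$. It has at least $k$ positive eigenvalues exactly when $\theta_k(\sigma)<\varphi$. ∎

Define

$$\psi(y)=\frac{\sqrt y\,\arctan\sqrt y}{2(1+y)},\qquad\kappa=\min_{i\le K}\frac{E\,[\psi(Y(\lambda))]_{ii}}{\lambda_i}.$$

The constant $\kappa$ depends only on $K$ and the spectrum. It is positive, because $\psi>0$ on $(0,\infty)$ and $Y(\lambda)_{ii}>0$ almost surely.

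**Theorem 3.** *(IGA and PCA in Hilbert space) For every $K$-dimensional $\mathcal M\subset\mathcal H$,*

$$F(\mathcal M)-F(\mathcal U)\ \ge\ \kappa\,\mathcal E(\mathcal M)\ \ge\ \kappa\,(\lambda_K-\lambda_{K+1})\,\delta(\mathcal M)^2,$$

*where $\delta(\mathcal M)^2=\sum_k\sin^2\theta_k(\mathcal M,\mathcal U)$. In particular, the minimizers of $F$ are exactly the principal subspaces.*

*Proof.* Put $L(\sigma)=\frac12\sum_k\theta_k(\sigma)^2$. We claim that $L$ is convex in $\sigma$. If $V$ is invertible, the numbers $\cot^2\theta_k(\sigma)$ are the eigenvalues of $V^{-1/2}(\operatorname{diag}\sigma)V^{-1/2}$, which is linear in $\sigma$. The function $\operatorname{arccot}\sqrt y$ is positive and convex, so its square is convex. The trace of a convex function of a symmetric matrix is convex. This proves the claim for invertible $V$, and the singular case follows by continuity.

We have $L(\sigma)=\operatorname{tr}q(Y(\sigma))$, where $q(y)=\frac12\arctan^2\sqrt y$ is smooth on $[0,\infty)$ and $yq'(y)=\psi(y)$. Thus $\partial L/\partial\sigma_i=-[\psi(Y(\sigma))]_{ii}/\sigma_i$. Take expectations in the tangent inequality at $\lambda$. For positive $\sigma\le\lambda$ this gives

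$$E\,L(\sigma)\ge F(\mathcal U)+\kappa\sum_i(\lambda_i-\sigma_i).$$

If also $\sigma\ge\sigma(\mathcal M)$, then $F(\mathcal M)\ge E\,L(\sigma)$ by Lemma 6. Letting $\sigma$ decrease to $\sigma(\mathcal M)$ proves the first inequality.

The second inequality is standard. With eigenvectors $u_l$ adapted to $\mathcal U$ and $m_l=\langle u_l,Pu_l\rangle$, we have

$$\mathcal E(\mathcal M)=\sum_{i\le K}\lambda_i(1-m_i)-\sum_{j>K}\lambda_jm_j,\qquad\sum_{j>K}m_j\le\sum_{i\le K}(1-m_i)=\delta(\mathcal M)^2.$$

Finally, $F=E\,L(\lambda)$ at every principal subspace, so each of them is a minimizer. ∎

**Corollary 1.** *(Finite samples) Suppose $g=\lambda_K-\lambda_{K+1}>0$, and let $t>0$. With probability at least $1-e^{-t}$, every $\mathcal M$ with $F_n(\mathcal M)\le F_n(\mathcal U)$ satisfies*

$$\delta(\mathcal M)\le r_0:=\frac{8\pi\sqrt K\,(K+\sqrt t)}{\kappa\,g\,\sqrt n}.$$

*In particular, this holds for every sample IGA.*

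*Proof.* For orthonormal bases $M,X$, we have $\frac12d^2=\ell(M^*X)$, where $\ell$ sums $\frac12\arccos^2$ over the singular values. The derivative of $\frac12\arccos^2$ on $[0,1]$ is at most $\pi/2$ in absolute value. By Mirsky's inequality, $\ell$ is Lipschitz in the Frobenius norm with constant $\Lambda=\pi\sqrt K/2$. Fix an orthonormal basis $U$ of $\mathcal U$. If $\delta(\mathcal M)\le r$, then $M$ can be chosen with $\|M-U\|_F\le\sqrt2\,r$.

Let $\Delta_r$ be the supremum of $(F-F_n)(\mathcal M)-(F-F_n)(\mathcal U)$ over $\delta(\mathcal M)\le r$. Maurer's contraction inequality [21] states that, for a $\Lambda$-Lipschitz $\ell$ and any family of tuples $(A_1,\dots,A_n)$,

$$E\sup\sum_m\epsilon_m\ell(A_m)\le\sqrt2\,\Lambda\,E\sup\sum_m\langle E_m,A_m\rangle,$$

where the $\epsilon_m$ and the entries of the matrices $E_m$ are independent uniform signs. Symmetrization and this inequality give

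$$E\Delta_r\le\frac{2\sqrt2\,\Lambda}{n}\cdot\sqrt2\,r\;E\Big\|\sum_mX_mE_m^\top\Big\|_F\le\frac{4\Lambda rK}{\sqrt n}.$$

Changing one block changes $\Delta_r$ by at most $2\sqrt2\Lambda r/n$. By the bounded differences inequality, $\Delta_r\le4\Lambda r(K+\sqrt t)/\sqrt n$ with probability at least $1-e^{-t}$.

Apply this with $r_m=2^mr_0$ and with $t+m$ in place of $t$, for all $m\ge1$. The total failure probability is at most $e^{-t}$. Since $K+\sqrt{t+m}\le2^m(K+\sqrt t)$, outside the failure event we have $\Delta_{r_m}\le\kappa gr_m^2/4$ for all $m$. If $F_n(\mathcal M)\le F_n(\mathcal U)$ and $r_{m-1}<\delta(\mathcal M)\le r_m$, Theorem 3 gives $\Delta_{r_m}>\kappa gr_m^2/4$, a contradiction. ∎

# 4 Robust Subspace Learning

Robust averages replace squared angles by losses that grow more slowly. We keep the setting of Sec. 3.

**Theorem 4.** *(Optimality in every angle) For every $\mathcal M$ and every $k$, the angle $\theta_k(\mathcal M,\mathcal X)$ is stochastically at least as large as $\theta_k(\mathcal U,\mathcal X)$. Consequently, for any nondecreasing functions $\rho_1,\dots,\rho_K:[0,\pi/2]\to\mathbf R$, every principal subspace minimizes*

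$$E\sum_{k=1}^K\rho_k\big(\theta_k(\mathcal M,\mathcal X)\big).$$

*If all the $\rho_k$ are strictly increasing, there are no other minimizers.*

*Proof.* The first two claims follow from Lemma 6 with $\sigma=\lambda$.

If $\mathcal M$ is not principal, take $\sigma=(\sigma(\mathcal M)+\lambda)/2$. Then $\sigma\le\lambda$ and $\sigma\ne\lambda$. The matrix $Y(\sigma)$ has the same eigenvalues as $V^{1/2}(\operatorname{diag}\sigma)^{-1}V^{1/2}$, so $\theta_k(\sigma)\ge\theta_k(\lambda)$ for all $k$. Its trace $\sum_iV_{ii}/\sigma_i$ is almost surely larger than that of $Y(\lambda)$, so at least one of these inequalities is strict. By Lemma 6, the objective at $\mathcal M$ is at least $E\sum_k\rho_k(\theta_k(\sigma))$, which exceeds $E\sum_k\rho_k(\theta_k(\lambda))$. ∎

The theorem covers $\sum_k\theta_k^p$ for every $p>0$, as well as Huber and truncated losses applied to each angle. It covers the geodesic median of [1, Sec. 4] when $K=1$ or $K=D-1$, since at most one angle is then nonzero. For $2\le K\le D-2$, the geodesic median depends on the joint law of the angles, and we do not settle that case.

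# 5 Examples

We evaluate the exponent of Theorem 2 for RIGA, that is, for $c=1$.

**Lines in the plane:** For $K=1$ and $D=2$, integration over the circle gives $p_1(x)=\sqrt{x_1}/(\sqrt{x_1}+\sqrt{x_2})$. By (3),

$$h=(\lambda_1-\lambda_2)\int_0^1\frac{ds}{(\sqrt{\lambda_1}+s\sqrt{\lambda_2})^2}=1-\sqrt{\lambda_2/\lambda_1}.$$

So RIGA attains the rate $n^{-1/2}$ exactly when $\lambda_1>4\lambda_2$. The sample IGA attains it whenever $\lambda_1>\lambda_2$.

**High dimension:** Suppose $\lambda_K>\lambda_{K+1}$, and put $\tau=\sum_{j>K}\lambda_j$. The function $x\mapsto E\log\det(\sum_lx_lz_lz_l^\top)$ is symmetric and concave, and its partial derivatives are $p_l(x)/x_l$. Hence $p_i/x_i\le p_j/x_j$ whenever $x_i\ge x_j$. As $\sum_lp_l=K$, it follows that $p_K(x^s)\le K\lambda_K/(s^2\tau)$. By (3),

$$h\le\int_0^1p_K(x^s)\,ds\le\int_0^1\min\Big(1,\frac{K\lambda_K}{s^2\tau}\Big)ds\le2\sqrt{K\lambda_K/\tau}.$$

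Thus RIGA is strictly slower than $n^{-1/2}$ once $\tau>16K\lambda_K$. For a fixed signal in isotropic noise of fixed variance, its exponent tends to zero as $D\to\infty$. Any gain $c>1/(2h)$ in (5) restores the rate $n^{-1/2}$.

# 6 Conclusions

For centered elliptical data, the intrinsic Grassmann average is the principal subspace, with no condition on the support and in any separable Hilbert space. In finite dimensions with positive definite scatter, the Fréchet function has the same critical points and Hessian signs as the PCA reconstruction error. This yields global almost sure convergence of the recursive estimator and its exact asymptotic rate. The parameter-free step can be much slower than the batch average. Two questions remain open: the geodesic median for $2\le K\le D-2$, and finite-time bounds for the recursion.
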